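# Standard Errors and Test Set Predictions for the Empirical Bayes Elastic Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tuning parameters of the Bayesian lasso and elastic net (EN) are often chosen by maximizing the marginal likelihood and are then treated as known. We bound the resulting error in standard errors and predictions, relative to an oracle who knows the prior that generated the coefficients. For the results quoted here, the errors are normal, the true model is in the family searched, and the nonzero tuning parameters lie in compact intervals, which may be exponentially wide.

First, if the error variance $\sigma^2$ is known, then for every $n\times p$ design the plug-in and oracle posterior covariance matrices of the fitted values have mean squared Frobenius distance $O(\sigma^4\log^3(2np))$.

Second, let the covariates be iid from any distribution with bounded norm, let the ridge parameter of the EN be bounded below, and let $\sigma$ be unknown in a fixed compact interval. If $n\gtrsim\log^2(2np)$, then with high probability the excess test set mean squared error is $O(\log^5(2np)/n)$. The same bound holds for the mean squared Hellinger distance between predictive densities, and for a weighted Frobenius distance between the posterior covariance matrices of the coefficients.

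No sparsity or eigenvalue condition is needed, and the tuning parameters need not be consistently estimable. The covariance and test error bounds are optimal up to logarithmic factors.

**MSC 2020 subject classifications:** primary 62C12, 62J07; secondary 62F15.

**Keywords:** Bayes factor, Bayesian lasso, elastic net, empirical Bayes, log-concavity, prediction, standard errors.

## 1 Introduction

Let $y=X\beta+\epsilon$, where $X$ is an $n\times p$ matrix and $\epsilon\sim N_n(0,\sigma^2I)$. The Bayesian version of the elastic net (EN) of Zou and Hastie (2005) uses the prior

$$\pi(\beta\mid\sigma^2)\propto\exp\Big\{-\frac{\lambda_1\|\beta\|_1}{\sigma}-\frac{\lambda_2\|\beta\|_2^2}{2\sigma^2}\Big\}.\tag{1}$$

The case $\lambda_2=0$ is the Bayesian lasso of Park and Casella (2008). An attraction of these models is that the posterior supplies standard errors (Kyung et al., 2010) and prediction intervals. Roy and Chakraborty (2017) estimate the Bayes factor surface in $(\lambda_1,\lambda_2)$ from Markov chains run at a few *skeleton points*, and report the posterior at its maximizer. Their theory controls the Monte Carlo error of this empirical Bayes (EB) method. They assess its statistical performance through test set errors in examples.

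The first problem we consider is whether the plug-in posterior gives the right standard errors. It ignores the uncertainty in the tuning parameters, a long-standing concern (Morris, 1983; Kass and Steffey, 1989). The classical analysis expands around a consistent estimate of those parameters. For a general design no such estimate exists, since the data may carry almost no information on how the penalty divides between $\lambda_1$ and $\lambda_2$. Theorem 1 shows that, when $\sigma$ is known and the coefficients are drawn from a prior in the family, the squared errors in all $n^2$ posterior covariances of the fitted values have a polylogarithmic sum. It holds for every design.

The second problem is prediction at new covariates. When $p>n$, a new covariate vector typically lies outside the row space of $X$, so statements about fitted values do not answer it. Theorem 2 gives the rate $1/n$, up to logarithms, for the excess test error, the predictive density and the covariance of the coefficients. It allows unknown $\sigma$ and any covariate distribution with bounded norm. It requires strongly log-concave priors, which in (1) means a lower bound on $\lambda_2$.

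Petrone et al. (2014) and Rousseau and Szabo (2017) study merging and contraction of EB posteriors. In high-dimensional regression, Mukherjee et al. (2023) prove consistency under mean field conditions, and Fan et al. (2025) treat iid designs with $n$ proportional to $p$. Fan et al. (2023) obtain regret $o(p)$ for the coefficients, under conditions met by well conditioned random designs in that regime. Fan et al. (2026) show that estimating a nonparametric prior takes $n\ge p^{1-o(1)}$ observations. Closest to our questions, Lee and Deb (2026) compare one-dimensional marginals of variational EB and oracle posteriors, for designs with iid entries and $p=o(n^{2/3})$. These papers allow priors that are not log-concave, which we do not. We know of no earlier bound for the lasso or EN comparable to Theorem 1 for arbitrary designs, or to Theorem 2 for arbitrary bounded covariate distributions.

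Both proofs show that *Bayes factors extrapolate*: a log-concave model that the data do not strongly reject will not be strongly rejected by a somewhat larger experiment. We start from a multivariate relative of the regret–Hellinger inequalities of Jiang and Zhang (2009) and Chen and Wu (2026). Its proof is a nonlinear version of the heat flow argument of Klartag and Putterman (2023); see also Klartag and Ordentlich (2024).

For new observations, the usual chain rule argument (Yang and Barron, 1999) controls only averages over sample sizes. We borrow the pairing of forward and backward martingales from Aden-Ali et al. (2023), who also use it for such averages. Two further steps reach the actual estimator at sample size $n$. The backward process retains influential observations, and a bound for many future observations is converted into a bound for one.

Section 2 describes the models and treats fixed designs. Section 3 treats random designs. Section 4 specializes the results to the lasso and EN and shows their sharpness, and Section 5 discusses their limits. All lemmas are proved in the Supplementary Material below.

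## 2 Hierarchical models and standard errors for fixed designs

### 2.1 Models and skeleton points

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and KL for Kullback–Leibler divergence. The letters $c,C$ denote positive absolute constants, which may change between occurrences. A distribution is $\mathrm{SLC}(v)$, or strongly log-concave, if its density on some linear subspace is $e^{-|x|^2/(2v)}$ times a log-concave function.

Let $T_1,\dots,T_d$ be even convex functions on $\mathbb R^p$ vanishing at zero. For $\eta=(\lambda,\tau)$, consider the model

$$y\mid\beta\sim N_n(X\beta,\tau^2I),\qquad \pi_\eta(\beta)\propto\exp\Big\{-\sum_{k=1}^d\lambda_kT_k(\beta/\tau)\Big\}.\tag{2}$$

This includes (1) and the grouped and fused lassos. Each $\lambda_k$ ranges over $[a_k,b_k]$ or over $\{0\}\cup[a_k,b_k]$, where $0<a_k\le b_k<\infty$. Values giving improper priors are discarded. We choose units so that $\tau$ ranges over $[1,\omega]$; known variance corresponds to $\omega=1$. Call the resulting parameter set $\mathcal H$.

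The data come from a *true model*, indexed by $*$, with an even log-concave prior density $\pi_*$ and error standard deviation $\sigma\in[1,\omega]$. It need not belong to $\mathcal H$. Probabilities refer to this model, including the draw of $\beta$.

Let $m_\eta$ be the marginal density of $y$, and let $\hat\beta_\eta$ and $V_\eta$ be the posterior mean and covariance of $\beta$. The log Bayes factor against the true model is

$$\ell_\eta=\log\{m_\eta(y)/m_*(y)\}.$$

If the true model is in $\mathcal H$, then a maximizer $\hat\eta$ of the marginal likelihood has $\ell_{\hat\eta}\ge0$.

Lemma 3 of Roy and Chakraborty (2017) bounds importance weights by using a skeleton point with smaller penalties. We need a quantitative version. Put

$$N=\{1+2(2n+p)\log\omega\}\prod_{k=1}^d\{2+2p\log(b_k/a_k)\}.$$

**Lemma 1.** *There is a set $\mathcal S\subset\mathcal H$ of at most $N$ points with the following property. For each $\eta\in\mathcal H$ there is $\eta'\in\mathcal S$ with $|\tau'^2-\tau^2|\le\omega^2/n$ such that, for every design with at most $2n$ rows, the joint density of $(\beta,y)$ under $\eta$ is at most $e^2$ times that under $\eta'$.*

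### 2.2 Accuracy of the plug-in posterior covariance

**Theorem 1.** *Let $X$ be any fixed matrix and let $t>0$. With probability at least $1-e^{-t}$, simultaneously for all $\eta\in\mathcal H$,*

$$\|X(V_\eta-V_*)X^T\|_F^2\le C\omega^8\Big[\log^2(2n)\{\log N+t+(-\ell_\eta)_+\}+n(\tau^2-\sigma^2)^2\Big].$$

The last term vanishes when $\sigma$ is known. The Bayes factor surface then controls the standard errors along the entire solution path.

We use three lemmas. In the first two, $f$ and $g$ are the densities of $y=\theta+z\in\mathbb R^n$ under two log-concave distributions for $\theta$, where $z\sim N_n(0,I)$ is independent of $\theta$. Write $\ell=\log(g/f)$.

**Lemma 2.** *There is an absolute constant $c_0>0$ such that, with $h=c_0/\log(2n)$,*

$$E_f\exp\{\ell/2+h|\nabla\ell|^2\}\le3.$$

Applying this at a range of noise levels gives our first extrapolation result. It concerns a noisy replicate of the whole experiment.

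**Lemma 3.** *Let $P_y$ and $Q_y$ be the conditional laws of $\theta+h^{-1/2}z'$ given $y$, under the models for $f$ and $g$ respectively, where $z'$ is an independent standard normal vector. Then*

$$E_f\exp\{\ell/2+\mathrm{KL}(P_y\|Q_y)\}\le3.$$

**Lemma 4.** *If $P$ and $Q$ are $\mathrm{SLC}(v)$, then*

$$|\mathrm{mean}(P)-\mathrm{mean}(Q)|^2\le2v\,\mathrm{KL}(P\|Q),\qquad \|\mathrm{Cov}(P)-\mathrm{Cov}(Q)\|_F^2\le44v^2\,\mathrm{KL}(P\|Q).$$

*Proof of Theorem 1.* Each marginal density has the form required in Lemma 3, once normal noise of variance $\tau^2-1$ is included in $\theta$. The laws $P_y,Q_y$ are $\mathrm{SLC}(1+1/h)$, and their covariances differ by $\nabla^2\ell(y)$. Put $L=\log(2n)$. By Lemmas 3 and 4,

$$Z=\sum_{\eta'\in\mathcal S}\exp\{\ell_{\eta'}/2+c\|\nabla^2\ell_{\eta'}\|_F^2/L^2\}$$

has expectation at most $3N$.

For every model, $XV_\eta X^T=\tau^2I+\tau^4\nabla^2\log m_\eta$ and $\|\nabla^2\log m_\eta\|\le\tau^{-2}$. Therefore, for $\eta'\in\mathcal S$,

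$$\|X(V_{\eta'}-V_*)X^T\|_F^2\le C\omega^8L^2(2\log Z-\ell_{\eta'})+C\omega^4n(\tau'^2-\sigma^2)^2.$$

Now let $\eta'$ be the skeleton point of $\eta$. The ratio of their posterior densities is at most $\exp(2+\ell_{\eta'}-\ell_\eta)$. Under either posterior $X\beta$ is $\mathrm{SLC}(\omega^2)$, so Lemma 4 gives

$$\|X(V_\eta-V_{\eta'})X^T\|_F^2\le44\omega^4(2+\ell_{\eta'}-\ell_\eta).$$

Both $2\log Z-\ell_{\eta'}$ and $2+\ell_{\eta'}-\ell_\eta$ are nonnegative. We may thus raise their coefficients to a common value $C\omega^8L^2$ and add, which cancels $\ell_{\eta'}$. Finally, $|\tau'^2-\tau^2|\le\omega^2/n$, and $\log Z\le\log(3N)+t$ with probability at least $1-e^{-t}$. ∎

## 3 Test set predictions and standard errors for random designs

### 3.1 Accuracy at new covariates

Now let the rows $x_1,\dots,x_n$ of $X$ be iid copies of a random vector $x$, independent of $\beta$ and the errors. Put $\Sigma=E(xx^T)$. Throughout this section we assume:

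**(A)** *For some $v>0$ and $R\ge\omega^2$, the prior $\pi_*$ and all priors $\pi_\eta$, $\eta\in\mathcal H$, are $\mathrm{SLC}(v)$, and $v|x|^2\le R$ almost surely.*

Thus $R$ bounds the signal-to-noise ratio of one observation. Correlations among the covariates are unrestricted.

Let $f_\eta(\cdot\mid x)$ be the posterior predictive density of a new response at $x$. Define

$$\begin{aligned}
d_1(\eta,\eta')&=|\Sigma^{1/2}(\hat\beta_\eta-\hat\beta_{\eta'})|,\\
d_2(\eta,\eta')&=\|\Sigma^{1/2}(V_\eta-V_{\eta'})\Sigma^{1/2}\|_F,\\
d_3(\eta,\eta')^2&=E_x\int\Big\{\sqrt{f_\eta(u\mid x)}-\sqrt{f_{\eta'}(u\mid x)}\Big\}^2du.
\end{aligned}$$

Given the training data, $d_1(\eta,*)^2$ is exactly the test mean squared error of $\hat\beta_\eta$ minus that of $\hat\beta_*$, the best possible predictor.

**Theorem 2.** *Assume (A). Let $t\ge\log(2npNR)$ and $n\ge CRt^2$. With probability at least $1-e^{-t}$, every $\eta\in\mathcal H$ with $\ell_\eta\ge-t$ satisfies*

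$$d_1(\eta,*)^2\le\frac{CR^3t^5}{n},\qquad d_2(\eta,*)\le\frac{CR^{5/2}t^4}{n},\qquad d_3(\eta,*)^2\le\frac{CR^2t^4}{n}.$$

There is no term for the error in $\tau$, and neither $\sigma$ nor $\lambda$ needs to be consistently estimable.

### 3.2 Extrapolation of the Bayes factor

Let $P_\eta^r$ be the joint posterior predictive law of $r$ new pairs $(x_i,y_i)$ under $\eta$. The next lemma is the main step. It allows $r$ to be nearly as large as $n$, and its failure probability is small enough for a union bound over the skeleton.

**Lemma 5.** *Assume (A). Fix $\eta\in\mathcal H$, $t\ge\log(2nR)$ and an integer $1\le r\le cn/(Rt^2)$. With probability at least $1-Ce^{-t}$, we have $\ell_\eta\le t$ and*

$$\ell_\eta\ge-t\quad\Longrightarrow\quad\mathrm{KL}(P_*^r\|P_\eta^r)\le CRt^2.$$

Replacing $(\beta,x)$ by $(v^{-1/2}\beta,v^{1/2}x)$ changes none of these quantities, so we now take $v=1$.

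**Lemma 6.** *Assume (A) with $v=1$. Let $r\ge2$ and $t\ge\log(2p)$, and suppose that $10r\Sigma\preceq I+X^TX/R$. For $\eta,\eta'\in\mathcal H\cup\{*\}$ and $K=\mathrm{KL}(P_\eta^r\|P_{\eta'}^r)$,*

$$d_1(\eta,\eta')^2\le\frac{CRtK}{r},\qquad d_2(\eta,\eta')^2\le\frac{CR^2t^2K}{r^2},\qquad d_3(\eta,\eta')^2\le\frac{8(K+1)}{r}.$$

We also use a matrix Chernoff bound, which follows from Tropp (2012, Corollary 3.3 and Lemma 5.8). If $|x|^2\le R$, then for $a\in\mathbb R$ and $u>0$, with probability at least $1-pe^{-u}$,

$$a\sum_{i=1}^kx_ix_i^T\preceq(e^a-1)k\Sigma+RuI.\tag{3}$$

*Proof of Theorem 2.* Let $t'=C_1t$ and $r=\lfloor cn/(Rt'^2)\rfloor$, with $C_1$ large and $c$ small. The condition on $n$ ensures $r\ge2$.

Apply Lemma 5 with $t'$ to every skeleton point, and apply (3) with $a=-1$, $k=n$ and $u=t'$. The total failure probability is at most $(CN+p)e^{-t'}\le e^{-t}$. Outside this event, $n\Sigma\preceq CRt'(I+X^TX/R)$, so the matrix condition in Lemma 6 holds.

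Let $\ell_\eta\ge-t$, and let $\eta'$ be the skeleton point of $\eta$. Lemma 1 gives $\ell_{\eta'}\ge-t-2\ge-t'$. Lemmas 5 and 1 then give, respectively,

$$\mathrm{KL}(P_*^r\|P_{\eta'}^r)\le CRt^2,\qquad \mathrm{KL}(P_\eta^r\|P_{\eta'}^r)\le2+\ell_{\eta'}-\ell_\eta\le Ct.$$

Apply Lemma 6 to both pairs, note that $1/r\le CRt^2/n$, and use the triangle inequality. ∎

## 4 Applications

### 4.1 Lasso and elastic net

Take the family (1), with $b_k/a_k\le e^{np}$. Then $\log N\le C\log(2np\omega)$. Suppose that the true model belongs to $\mathcal H$, and let $\hat\eta$ maximize the marginal likelihood over $\mathcal H$.

**Corollary 1.** *Under these assumptions:*

*(i) If $\sigma$ is known, then for the lasso or the EN and for every design,*

$$E\|X(V_{\hat\eta}-V_*)X^T\|_F^2\le C\sigma^4\log^2(2n)\log(2np).$$

*(ii) Suppose that the covariates are iid with $|x|^2\le B$, that $\lambda_2\in[a_2,b_2]$, and that $\tau\in[1,\omega]$. Put $R=\omega^2\max(1,B/a_2)$. If $n\ge CR\log^2(2npR)$, then with probability at least $1-1/(2np)$,*

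$$\max\{d_1(\hat\eta,*)^2,\ d_2(\hat\eta,*),\ d_3(\hat\eta,*)^2\}\le\varepsilon_n:=CR^3\log^5(2npR)/n.$$

Part (i) follows by integrating the tail bound in Theorem 1. Part (ii) is Theorem 2 with $v=\omega^2/a_2$.

Total variation is at most Hellinger distance. Hence, on the event in (ii), the coverage of any plug-in prediction interval, given the training data and $x$, differs from its nominal level by at most $\sqrt{\varepsilon_n}$ in root mean square over $x$.

If also $\Sigma\succeq\kappa I/p$ for some $\kappa>0$, then the coefficients and their squared standard errors satisfy

$$|\hat\beta_{\hat\eta}-\hat\beta_*|^2\le p\varepsilon_n/\kappa,\qquad \sum_{j=1}^p\{(V_{\hat\eta})_{jj}-(V_*)_{jj}\}^2\le(p\varepsilon_n/\kappa)^2.$$

For fixed $R$ and $\kappa$ and $p=O(n)$, both totals are polylogarithmic.

Exact maximization is unnecessary. If an importance sampling estimate of the log Bayes factor surface has uniform error at most $t/2$, then its maximizer has $\ell_\eta\ge-t$, and both theorems apply.

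### 4.2 Sharpness of the rates

Let $p=n$ and $\sigma=1$, and consider the ridge priors $N(0,I)$ and $N(0,(1+n^{-1/2})I)$. The KL divergence of the second from the first is at most $1/4$. For any design, the two laws of the data are therefore within $0.36$ in total variation. If a coordinate is observed once, its two posterior variances differ by at least $1/(6\sqrt n)$, as do its two shrinkage factors.

For $X=I$, the two oracle covariance matrices are thus at least $1/6$ apart in Frobenius norm. If instead $x$ is uniform on the standard basis vectors, then $\Sigma=I/n$ and about $n/e$ coordinates are observed once. With probability tending to one, both $d_1^2$ and $d_2$ between the oracles are then at least $c/n$.

No estimate is closer than half the separation to both oracles. For large $n$, every procedure therefore has errors of these orders with probability at least $0.3$ under one of the two priors. So Corollary 1(i), and the bounds on $d_1^2$ and $d_2$ for fixed $R$, are optimal up to logarithms.

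The variance term in Theorem 1 cannot be dropped. With $X=I$ and a ridge prior of variance $u$, the data identify only $u+\sigma^2$, whereas each posterior variance is $u\sigma^2/(u+\sigma^2)$.

## 5 Discussions

Under the stated assumptions, marginal likelihood tuning costs only a polylogarithmic factor more than estimating one regular parameter, both for standard errors and for prediction.

The results are averages over a true prior, and they do not assert frequentist coverage at each fixed $\beta$. They treat an unknown $\sigma$ by maximization over an interval, whereas Roy and Chakraborty (2017) integrate it out. Theorem 1 covers the pure lasso, but Theorem 2 does not, because Lemmas 5 and 6 use strong log-concavity. Removing that assumption, and finding the correct powers of the logarithms, remain open.

## Supplementary Material

### S1 Standard facts

If $\xi$ is $\mathrm{SLC}(v)$, then $A\xi$ is $\mathrm{SLC}(v\|A\|^2)$. A sum of independent $\mathrm{SLC}(v)$ and $\mathrm{SLC}(v')$ vectors is $\mathrm{SLC}(v+v')$; see Saumard and Wellner (2014).

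Under an $\mathrm{SLC}(1)$ law, the covariance is at most $I$, and

$$Ee^{F-EF}\le e^{\mathrm{Lip}(F)^2/2},\qquad Ee^{F-EF}\le Ee^{5|\nabla F|^2/4},\tag{4}$$

for Lipschitz $F$ and for smooth integrable $F$, respectively. These are Gaussian inequalities (for the second, see Pisier, 1986), transferred by the contraction theorem of Caffarelli (2000).

If $Ee^{a\xi}\le e^{va^2/2}$ for all real $a$, then

$$Ee^{\xi^2/(4v)}\le\sqrt2.\tag{5}$$

We also use the entropy inequality

$$E_PF\le\mathrm{KL}(P\|Q)+\log E_Qe^F.\tag{6}$$

### S2 Proof of Lemma 1

Round each nonzero $\lambda_k$ down to the geometric grid that starts at $a_k$ and has ratio $1+1/p$. Round $\tau$ up to the geometric grid that ends at $\omega$ and has ratio $1+1/(2n+p)$. This gives at most $N$ points, and the stated bound on $\tau'^2-\tau^2$.

Let $Z(\lambda)=\int e^{-\lambda\cdot T(b)}db$ and $a=(1+1/p)^{-1}$. Convexity gives $\lambda'\cdot T(b)\ge a\lambda\cdot T(b)\ge\lambda\cdot T(ab)$. Hence $Z(\lambda')\le a^{-p}Z(\lambda)\le eZ(\lambda)$.

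For a design with $k\le2n$ rows, the joint density is

$$(2\pi)^{-k/2}\tau^{-p-k}Z(\lambda)^{-1}\exp\{-\lambda\cdot T(\beta/\tau)-|y-X\beta|^2/(2\tau^2)\}.$$

Rounding does not decrease the exponential factor. It decreases each of $\tau^{-p-k}$ and $Z(\lambda)^{-1}$ by a factor of at most $e$. ∎

### S3 Proof of Lemma 2

Assume $f\ne g$. Let $f_s,g_s$ be the marginal densities when the noise has variance $s$. For $\alpha\in[0,1]$, put

$$u_0=\log f_s,\quad u_1=\log g_s,\quad \ell=u_1-u_0,\quad w=u_0+\alpha\ell,\quad a=\alpha(1-\alpha).$$

Let $D(\alpha,s)=-\log\int e^w$. In this proof, $E$ and $\mathrm{Var}$ refer to the density $\rho=e^{w+D}$. Write

$$\Gamma=|\nabla\ell|^2,\quad\gamma=E\Gamma,\quad H=\nabla^2\ell,\quad W=-\nabla^2w,\quad\mathcal L=\Delta+\nabla w\cdot\nabla.$$

Log-concavity and Tweedie's formula give $0\preceq-\nabla^2u_i\preceq I/s$. Higher derivatives of $u_i$ are multiples of cumulants of $\mathrm{SLC}(s)$ laws, so they are bounded in $y$. The densities decay exponentially, locally uniformly in $s$. This justifies the differentiations and integrations by parts below.

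*Step 1: the derivative of $\gamma$.* The heat equation gives

$$\partial_se^w=\tfrac12\Delta e^w+\tfrac a2\Gamma e^w,\qquad \partial_s\ell=\tfrac12\Delta\ell+\nabla w\cdot\nabla\ell+(\tfrac12-\alpha)\Gamma.$$

Thus $\partial_sD=-a\gamma/2$. With $G=W-(1-2\alpha)H$, we also get

$$\partial_s\Gamma+\tfrac12\Delta\Gamma=\mathcal L\Gamma-\|H\|_F^2-2\nabla\ell^TG\nabla\ell.$$

Since $E\mathcal L\Gamma=0$,

$$\partial_s\gamma=-E\|H\|_F^2-2E(\nabla\ell^TG\nabla\ell)+\tfrac a2\mathrm{Var}\,\Gamma.\tag{7}$$

The matrices $W+\alpha H=-\nabla^2u_0$ and $W-(1-\alpha)H=-\nabla^2u_1$ are positive semidefinite. Suppose first that $W\succ0$, and put $A=W^{-1/2}HW^{-1/2}$. Then $(I+\alpha A)\{I-(1-\alpha)A\}\succeq0$, which says that $aHW^{-1}H\preceq G$.

The inequality $\mathrm{Var}\,F\le E(\nabla F^TW^{-1}\nabla F)$ of Brascamp and Lieb (1976), with $\nabla\Gamma=2H\nabla\ell$, now gives

$$a\,\mathrm{Var}\,\Gamma\le4E(\nabla\ell^TG\nabla\ell).$$

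For singular $W$, apply the same argument to the density proportional to $\rho e^{-\varepsilon|y|^2/2}$, and let $\varepsilon\downarrow0$. By (7), $\partial_s\gamma\le-E\|H\|_F^2$.

*Step 2: integration over $\alpha$.* Integration by parts gives

$$\gamma=-E\{(\ell-E\ell)\mathcal L\ell\},\qquad E(\mathcal L\ell)^2=E\|H\|_F^2+E(\nabla\ell^TW\nabla\ell).$$

By Step 1 and $W\preceq I/s$, it follows that $\gamma^2\le\mathrm{Var}(\ell)\,(\gamma/s-\partial_s\gamma)$.

Set $\bar D(s)=\int_0^1D\,d\alpha$ and $J=-\bar D'=\frac12\int_0^1a\gamma\,d\alpha$. Both are positive. Since $\mathrm{Var}\,\ell=-\partial_\alpha^2D$ and $D$ vanishes at $\alpha=0,1$, we have $\int_0^1a\,\mathrm{Var}(\ell)\,d\alpha=2\bar D$. Cauchy–Schwarz in $\alpha$ yields

$$J^2\le\bar D\,(J/s-J').$$

Equivalently, $J/(s\bar D)$ is nonincreasing. Integrating $J/\bar D$ over $[1/2,1]$ gives

$$J(1)\le\tfrac83\bar D(1)\log\{\bar D(1/2)/\bar D(1)\}.\tag{8}$$

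*Step 3: a crude bound on $\bar D(1/2)$.* Up to sign, $\sqrt s\,\nabla u_i$ is a conditional mean of a standard normal vector. Jensen's inequality gives $\int\exp(u_i+s|\nabla u_i|^2/4)\le2^{n/2}$. Also $a\Gamma\le(1-\alpha)|\nabla u_0|^2+\alpha|\nabla u_1|^2$. The Hölder and Jensen inequalities therefore give $sa\gamma/4\le D+n/2$.

Hence $s^2(\bar D+n/2)$ is nondecreasing, and $\bar D(1/2)\le4\bar D(1)+2n$. By (8), $J(1)\le C\{1+\bar D(1)\}\log(2n)$.

Fix $s=1$ from now on. Concavity in $\alpha$ gives $\bar D\le4D$ for $\alpha\in[1/4,3/4]$. Some $\alpha$ in this interval therefore satisfies

$$\gamma\le C(1+D)\log(2n).\tag{9}$$

*Step 4: concentration.* We use the Prékopa–Leindler method, as in Bobkov and Ledoux (2000). A convex function $U$ with Hessian at most $I$ satisfies

$$U(y)\ge U(b)+\nabla U(b)\cdot(y-b)+\tfrac12|\nabla U(y)-\nabla U(b)|^2.$$

Apply this to $-u_0$ and $-u_1$, at points $y$ and $y'$ with midpoint $b$. For the $\alpha$ in (9), we obtain

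$$\rho(b)\ge\sqrt{\rho(y)\rho(y')}\,\exp\{a|\nabla\ell(y)-\nabla\ell(y')|^2/8\}.$$

The set $\{\Gamma\le2\gamma\}$ has probability at least $1/2$, and $a\ge3/16$. The Prékopa–Leindler inequality thus gives

$$\rho\big(|\nabla\ell|\ge\sqrt{2\gamma}+u\big)\le2e^{-u^2/22},\qquad u>0.$$

Consequently $Ee^{\delta\Gamma}\le2e^{4\delta\gamma}$ for $0\le\delta\le1/132$. For $\delta=c/\log(2n)$ with $c$ small, (9) gives

$$\int f^{1-\alpha}g^\alpha e^{\delta\Gamma}\le2e^{4\delta\gamma-D}\le3.$$

Finally, $\sqrt{fg}$ is a weighted geometric mean of $f^{1-\alpha}g^\alpha$, with weight at least $2/3$, and one of $f,g$. Hölder's inequality proves the lemma with $h=2\delta/3$. ∎

### S4 Proof of Lemma 3

For $u>0$, let $y_u=\theta+u^{-1/2}z'$. Let $K(u)$ be the KL divergence from the $f$-model to the $g$-model for the conditional law of $y_u$ given $y$, so that $K(h)=\mathrm{KL}(P_y\|Q_y)$. By convexity of KL, it is finite and tends to zero as $u\downarrow0$.

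Let $\ell_u$ be the log Bayes factor based on $(y,y_u)$, and let $\delta_u$ be the difference between the two posterior means of $\theta$ given $(y,y_u)$. Then

$$E_f(\ell_u\mid y)=\ell-K(u),\qquad K(u)=\tfrac12\int_0^uE_f(|\delta_s|^2\mid y)\,ds.$$

The second formula is de Bruijn's identity in its mismatched estimation form (Verdú, 2010).

The sufficient statistic $(y+uy_u)/(1+u)$ has noise variance $1/(1+u)$. Lemma 2, after rescaling, shows that $Z_u=\exp(\ell_u/2+h|\delta_u|^2)$ has mean at most 3. So does $\bar Z=h^{-1}\int_0^hE_f(Z_u\mid y)\,du$.

Jensen's inequality and the monotonicity of $K$ give

$$K(h)=\frac1{2h}\int_0^hE_f(\log Z_u-\ell_u/2\mid y)\,du\le\tfrac12\log\bar Z-\tfrac14\ell+\tfrac14K(h).$$

Thus $\ell/2+3K(h)/2\le\log\bar Z$, which implies the claim. ∎

### S5 Proof of Lemma 4

Rescale so that $v=1$, and translate so that $Q$ has mean zero. Let $b$ be the mean of $P$, and let $K=\mathrm{KL}(P\|Q)$. Using (4) and (6) with $F(\xi)=b^T\xi$ gives $|b|^2\le2K$.

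Put $A=\{\mathrm{Cov}(P)-\mathrm{Cov}(Q)\}/20$, so that $\|A\|\le1/20$, and take $F(\xi)=\xi^TA\xi$. With $z$ an independent standard normal vector, (4) gives

$$E_Qe^{F-E_QF}\le E_Qe^{5|A\xi|^2}=Ee^{\sqrt{10}\,z^TA\xi}\le Ee^{5|Az|^2}\le e^{10\|A\|_F^2}.$$

By (6), $20\|A\|_F^2+b^TAb\le K+10\|A\|_F^2$. Since $|b^TAb|\le K/10$, we get $400\|A\|_F^2\le44K$. ∎

### S6 Proof of Lemma 5

Take $v=1$. Generate $n+r\le2n$ observations from the true model; they are exchangeable. Write $[k]=\{1,\dots,k\}$, and let $\ell(A)$ be the log Bayes factor of $\eta$ based on the observations indexed by $A$. For $J\subset[n+r]\setminus[n]$ and $n\le k\le n+r$, put

$$\ell_k^J=\ell([k]\cup J),\qquad G_k^J=(\partial_{y_k}\ell_k^J)^2,\qquad\Gamma_k^J=\sum_{i\le k}(\partial_{y_i}\ell_k^J)^2.$$

Set $s=6t$.

*Step 1: adding one observation.* Condition on any fixed set of observations and on a new covariate vector. Let $f$ and $g$ be the true and the $\eta$ predictive densities of the new response, and put $\phi=\log(f/g)$. We claim that, with $a=1/(4R)$,

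$$\int\exp(a\phi-\phi'^2)f\le1.\tag{10}$$

The argument is that of Bobkov et al. (2001) for Hamilton–Jacobi hypercontractivity. We have $\phi''\ge-1$, and $g$ is $\mathrm{SLC}(2R)$. The first fact gives $\phi(z)\ge F(y)-(z-y)^2$ for all $y,z$, where $F=\phi-\phi'^2/2$. For $\alpha=1/(1+a)$ and $z=\alpha y+(1-\alpha)u$, the second gives

$$g(z)\ge g(y)^\alpha g(u)^{1-\alpha}e^{(z-y)^2}.$$

Hence $f(z)\ge\{e^{(1+a)F(y)}g(y)\}^\alpha g(u)^{1-\alpha}$. The Prékopa–Leindler inequality gives $\int e^{(1+a)F}g\le1$. Since $(1+a)/2\le1$, this implies (10).

*Step 2: bounds for all small sets $J$.* There are at most $(2n)^{s+1}$ pairs $(J,k)$ with $|J|\le s$. Put $U=(s+1)\log(2n)+s\le Ct^2$. Apply Lemma 2 conditionally on the covariates, then Markov's inequality and a union bound. With probability at least $1-3e^{-s}$, all these pairs satisfy

$$\Gamma_k^J\le Ct\,(U-\ell_k^J/2).\tag{11}$$

For fixed $J$, start from $[n]\cup J$ and add the remaining observations in increasing order. By (10),

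$$E\exp\sum_{n<i\le k,\ i\notin J}\Big\{\frac{\ell_{i-1}^J-\ell_i^J}{4R}-G_i^J\Big\}\le1.$$

For $i\in J$ we have $\ell_{i-1}^J=\ell_i^J$, so the differences telescope. With probability at least $1-e^{-s}$, all the pairs therefore satisfy

$$\ell_n^J-\ell_k^J\le4R\Big(U+\sum_{n<i\le k,\ i\notin J}G_i^J\Big).\tag{12}$$

*Step 3: choosing $J$ backwards.* Start with $J_{n+r}=\emptyset$. For $k=n+r,\dots,n+1$, put

$$\xi_k=G_k^{J_k}/\Gamma_k^{J_k},$$

with $0/0=0$. Set $J_{k-1}=J_k\cup\{k\}$ if $\xi_k>r/n$, and $J_{k-1}=J_k$ otherwise. Thus influential observations are retained and the others are deleted.

Let $\mathcal E_k$ be the $\sigma$-field of events invariant under permutations of the first $k$ observations. Backward induction shows that $J_k$ is $\mathcal E_k$-measurable and $\xi_k$ is $\mathcal E_{k-1}$-measurable. Such permutations permute the $k$ summands of $\Gamma_k^{J_k}$. Exchangeability therefore gives $E(\xi_k\mid\mathcal E_k)\le1/k$.

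For $w_k=\min(1,n\xi_k/r)$, it follows that $E(e^{w_k}\mid\mathcal E_k)\le1+2/r$. Hence $E\exp\sum_kw_k\le e^2$, and $\sum_kw_k\le s$ with probability at least $1-e^{2-s}$.

Put $J=J_n$, and note that $[k]\cup J=[k]\cup J_k$ for every $k$. On the event just described,

$$|J|\le s,\qquad\sum_{k>n,\ k\notin J}G_k^J\le\frac{sr}{n}\max_k\Gamma_k^J.\tag{13}$$

*Step 4: combining the bounds.* Suppose that (11)–(13) hold, and put $M=\max\{U,\max_k(-\ell_k^J)\}$. By (11), the sum in (13) is at most $CstrM/n$. This is at most $M/(8R)$ if the constant in the bound on $r$ is small. Now (12) gives $M\le(-\ell_n^J)_++4RU+M/2$. Therefore

$$-\ell([n+r])\le2(-\ell_n^J)_++8RU.\tag{14}$$

*Step 5: the retained observations.* For $i>n$, put $W_i=R+y_i^2+(x_i^T\hat\beta_\eta)^2$, where $\hat\beta_\eta$ uses the first $n$ observations. For every $A\subset[n+r]\setminus[n]$,

$$\ell([n])-\ell([n]\cup A)\le\sum_{i\in A}W_i.\tag{15}$$

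Indeed, the true joint predictive density of $(y_i)_{i\in A}$ is at most $(2\pi)^{-|A|/2}$. By Jensen's inequality, the one under $\eta$ is at least

$$(2\pi\tau^2)^{-|A|/2}\exp\Big[-\tfrac12\sum_{i\in A}\{(y_i-x_i^T\hat\beta_\eta)^2+R\}\Big],$$

and $\log\tau\le R/2$.

The priors are centered. By (5), a change of measure to model $\eta$, and Jensen's inequality,

$$Ee^{y_i^2/(8R)}\le\sqrt2,\qquad E\exp\{\ell_\eta+(x_i^T\hat\beta_\eta)^2/(4R)\}\le\sqrt2.$$

Let $\mathcal A=\{|\ell_\eta|\le t\}$. Cauchy–Schwarz gives $E(1_{\mathcal A}e^{W_i/(16R)})\le Ce^t$. Consequently

$$P(\mathcal A,\ \max_iW_i>CRt)\le Ce^{-s},\qquad E(1_{\mathcal A}W_i^2)\le CR^2t^2.\tag{16}$$

*Step 6: conclusion.* Let $\Xi=\ell([n])-\ell([n+r])$. Its conditional mean given the training data is $\mathrm{KL}(P_*^r\|P_\eta^r)$. Using (14)–(16) with $A=J$ gives

$$P(\mathcal A,\ \Xi>CRt^2)\le Ce^{-6t}.$$

Using (15) with all $r$ new indices gives $E(1_{\mathcal A}\Xi_+^2)\le Cr^2R^2t^2$. By Cauchy–Schwarz and $rR\le e^t$,

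$$E\big(1_{\mathcal A}\,\Xi\,1\{\Xi>CRt^2\}\big)\le CrRt\,e^{-3t}\le Ce^{-t}.$$

Apply Markov's inequality to the conditional mean of this variable. Outside an event of probability $Ce^{-t}$, the divergence is at most $CRt^2+1$ on $\mathcal A$. Finally, $P(\ell_\eta>t)\le e^{-t}$, since $Ee^{\ell_\eta}=1$. ∎

### S7 Proof of Lemma 6

Condition on the training data, and put $\Omega=I+X^TX/R$. Under both posteriors, $\Omega^{1/2}\beta$ is $\mathrm{SLC}(1)$.

*Means and covariances.* Let $Z$ be the matrix of new covariates, with rows $z_1,\dots,z_r$. Let $K(Z)$ be the divergence between the laws of the new responses given $Z$, so that $EK(Z)=K$. Both laws are $\mathrm{SLC}(R+\|Z\Omega^{-1}Z^T\|)$.

By (3) with $a=1$ and $u=\log(2p)$, we have $\|Z\Omega^{-1}Z^T\|\le2Rt$ with probability at least $1/2$. Deleting a row cannot increase this norm, and adding one increases it by at most $R$. Hence the event

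$$\mathcal G=\{\|Z\Omega^{-1}Z^T\|\le2Rt+2R\}$$

has conditional probability at least $1/2$ given any two rows. On $\mathcal G$, Lemma 4 gives

$$\sum_i\{z_i^T(\hat\beta_\eta-\hat\beta_{\eta'})\}^2\le CRt\,K(Z),\qquad\sum_{i\ne j}\{z_i^T(V_\eta-V_{\eta'})z_j\}^2\le CR^2t^2K(Z).$$

Here we used that the error variances affect only the diagonal of the predictive covariance. Multiply by $1_{\mathcal G}$ and take expectations. The left sides become at least $rd_1^2/2$ and $r(r-1)d_2^2/2$, which proves the first two bounds.

*Predictive densities.* Write $f=f_\eta$ and $g=f_{\eta'}$. Put

$$\psi(x,u)=\frac{f-g}{f+g}(u\mid x),\qquad\delta=E_x\int\frac{(f-g)^2}{f+g}.$$

Then $|\psi|\le1$ and $d_3^2\le\delta$. With expectations taken over one new pair, $E_f\psi-E_g\psi=\delta$ and $E_g\psi^2\le\delta$.

Let $E_\beta$ denote expectation over a new pair given $\beta$ under $\eta'$. Define

$$F(\beta)=E_\beta(\psi+\psi^2/4),\qquad q(\beta)=E_\beta\psi^2.$$

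Given $\beta$, the new pairs are iid and $E_\beta e^{\psi/4}\le e^{F(\beta)/4}$. Applying (6) to the sum of $\psi/4$ over the $r$ pairs gives

$$\tfrac r4E_f\psi\le K+\log Ee^{rF/4},\tag{17}$$

where $E$ now refers to the posterior under $\eta'$.

For bounded $\chi$, differentiate the normal density and apply Cauchy–Schwarz. Since $\tau'\ge1$ and $10r\Sigma\preceq\Omega$, this gives $|\nabla E_\beta\chi|^2\le E_\beta\chi^2/(10r)$ in the coordinates $\Omega^{1/2}\beta$. It follows that

$$\tfrac54|\nabla(rF/4)|^2\le rq/80,\qquad\mathrm{Lip}(\sqrt q)^2\le1/(40r).$$

Also $q\le2\delta+2(\sqrt q-E\sqrt q)^2$, because $Eq\le\delta$. By (4) and (5),

$$\log Ee^{rF/4}\le\tfrac r4EF+\log Ee^{rq/80}\le\tfrac r4E_g\psi+\frac{r\delta}{16}+\frac{r\delta}{40}+1.$$

Substituting in (17) gives $r\delta\le8(K+1)$. ∎
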